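# Necessary and sufficient conditions on the learning curves of gradual learners with unknown constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Which learning curves would disconfirm a gradual learner whose constraints are unknown? This paper studies continuous-time batch phonotactic learners in forced-choice experiments of finite length, in which each of several groups starts at chance and follows its own training schedule. A set of log-odds curves that does not anticipate future training can be approximated arbitrarily well by gradient-ascent Maximum Entropy learners if and only if it obeys an explicit family of linear inequalities between groups. This remains true with zero initial weights, provided the learner may have candidates that the experiment does not use. The inequalities place no restriction on the curve of a single group. With unused candidates allowed, Noisy Harmonic Grammar admits exactly the same curves in two-word experiments, on the probit scale. The Gradual Learning Algorithm for Stochastic Optimality Theory obeys no such inequalities: from equal initial rankings, it approximates every continuous, non-anticipating set of curves.

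## 1 Introduction

Gradual learners for Maximum Entropy grammar (Max Ent), Noisy Harmonic Grammar (HG) and Stochastic Optimality Theory (OT) use nearly the same update rule (Boersma and Hayes, 2001; Jäger, 2007; Boersma and Pater, 2016). Testing them against human learning curves is difficult, because a failed prediction can be blamed on the constraint set. Predictions that hold for every constraint set are therefore especially valuable.

Moreton (2018) found one. If a Max Ent learner starts at zero weights, and the test is matched to its initial error over the whole candidate set, then performance never improves faster than it did at first. He showed that large initial weights can produce abrupt improvement, and concluded that abruptness in this setting is due to transfer. He also asked whether abruptness in humans would disconfirm the model, and whether it could distinguish Max Ent from the Gradual Learning Algorithms for HG and OT.

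Behind these questions is a larger one. What is the *complete* list of predictions that each learner makes independently of its constraints?

The answer for Max Ent is a family of inequalities, called here the *exposure law*. In the simplest case, two groups are trained on two words at constant frequencies. The law then says that the group which hears the first word more often must prefer it at least as much, on average over every initial stretch of training. The table gives the results. They concern batch learning in continuous time, over a finite interval, up to arbitrarily small error, with the constraints and learning rate free.

| Learner | Initial state | Unused candidates | Possible outcomes |
|---|---|---|---|
| Max Ent | free | allowed or not | exactly those obeying the law |
| Max Ent | zero | allowed | exactly those obeying the law |
| Noisy HG (two words, probit scale) | zero or free | allowed | exactly those obeying the law |
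| Stochastic OT | equal rankings | allowed | all |

In these settings, no shape of a single curve is evidence against any of the learners. If there may be unused candidates, no outcome is evidence for transfer in Max Ent. A comparison between groups, however, can refute the weighting learners while leaving the ranking learner standing.

The necessity of the law extends Moreton's Proposition 3, that nearby learners do not move apart. It is a dissipation argument in the sense of Willems (1972). The main work is sufficiency, in the spirit of Afriat's (1967) characterization of utility-maximizing behavior. For *linear* convex gradient systems the corresponding problem is classical, and the answer is much more restrictive; Chaffey et al. (2023) review it and take steps toward a nonlinear theory. Related static results on interpolating non-expansive data are due to Goujon (2026) and Murari et al. (2026).

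For OT, Pater (2008) showed that the Gradual Learning Algorithm can fail to converge. The proof below that it can produce any outcome draws on the universality of Lotka–Volterra and Replicator equations (Brenig and Goriely, 1989; Andrade et al., 2021). Other borrowed devices are credited where they are used.

## 2 Learner and experimental scenario

A learner has a finite candidate set $X$ and $m$ constraints, which give each candidate a score vector $\mathbf c(x)\in\mathbb R^m$. The experimenter uses $k\ge2$ disjoint nonempty *pools* of candidates, such as legal and illegal items. A pool may be a single word. The pools need not exhaust $X$, which in a phonotactic model may contain all strings up to some length (Hayes and Wilson, 2008). Let $B$ be the $m\times k$ matrix whose $p$th column is the mean score vector of Pool $p$.

Training lasts from time $0$ to time $T$. A *schedule* $\mathbf u(t)$ gives the probability of training on each pool, with words drawn uniformly within pools. Schedules are constant on each of finitely many blocks $[s,s')$. The Max Ent learner, with learning rate $\eta>0$, follows

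$$\dot{\mathbf w}=\eta\,\big(B\mathbf u(t)-\nabla A(\mathbf w)\big),\qquad A(\mathbf w)=\log\sum_{x\in X}e^{\mathbf c(x)\cdot\mathbf w}.\tag{1}$$

This is observed minus expected constraint scores. A test pits a random word from Pool $p$ against one from Pool $q$. Under the Luce choice rule, the expected log-odds of choosing the former is

$$\lambda_{pq}=(B^T\mathbf w)_p-(B^T\mathbf w)_q\tag{2}$$

(Moreton, 2018, Equation 14). Testing does not change the weights.

An experiment has $N$ groups, with schedules $\mathbf u^1,\dots,\mathbf u^N$. An **outcome** is a list of continuous curves $\mathbf y^1,\dots,\mathbf y^N:[0,T]\to\mathbb R^k$ with two properties:

- Performance starts at chance: $\mathbf y^a(0)=\mathbf 0$.
- Performance does not anticipate training: if $\mathbf u^a=\mathbf u^b$ on $[0,t)$, then $\mathbf y^a(t)=\mathbf y^b(t)$.

A class of learners **produces** an outcome if, for every $\varepsilon>0$, one learner in the class satisfies

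$$\big|\lambda^a_{pq}(t)-\big(y^a_p(t)-y^a_q(t)\big)\big|\le\varepsilon\qquad\text{for all }a,p,q,t.$$

That learner has the same constraints, initial state and learning rate in all groups.

Norms are Euclidean. When a pair of groups $a,b$ is understood, $\Delta$ denotes the value for $a$ minus the value for $b$. We repeatedly use the following consequence of Grönwall's inequality.

**Continuity principle.** Let $\mathbf w$ solve $\dot{\mathbf w}=F(t,\mathbf w)$ on $[0,T]$. The solutions for fields $F_n$, with the same initial value, converge uniformly to $\mathbf w$ in either of two cases:

1. $F$ is locally Lipschitz in $\mathbf w$, uniformly in $t$, and $F_n\to F$ uniformly on bounded sets.
2. The $F_n$ share a Lipschitz constant in $\mathbf w$, and $\int_0^T\|F_n(t,\mathbf w(t))-F(t,\mathbf w(t))\|\,dt\to0$.

## 3 Every monotone learner obeys the exposure law

For two groups, set

$$P_{ab}(t)=\Delta\mathbf u(t)\cdot\Delta\mathbf y(t).$$

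This is positive when their difference in preference agrees with their current difference in training.

**The exposure law.** Take any times $0=t_0<\dots<t_r=T$. Take any numbers $\mu^n_{ab}\ge0$ for which the quadratic forms $Q_n(\boldsymbol\xi)=\sum_{a<b}\mu^n_{ab}(\xi_a-\xi_b)^2$ satisfy $Q_1\ge\dots\ge Q_r$ everywhere on $\mathbb R^N$. Then

$$\sum_{n=1}^r\sum_{a<b}\mu^n_{ab}\int_{t_{n-1}}^{t_n}P_{ab}(t)\,dt\ \ge\ 0.\tag{3}$$

For one group, the law is vacuous. For two groups, it is equivalent to

$$\int_0^tP_{12}(s)\,ds\ge0\qquad\text{for all }t\le T.\tag{4}$$

For three groups it says more than (4) applied to each pair. Since $2(\xi_1-\xi_2)^2+2(\xi_2-\xi_3)^2\ge(\xi_1-\xi_3)^2$, it requires

$$2\int_0^s(P_{12}+P_{23})\,dt+\int_s^TP_{13}\,dt\ge0 .$$

For example, train Group $a$ only on Pool $a$, and let $T=2\pi$, $\mathbf y^1=(0,0,-\sin t)$ and $\mathbf y^2=\mathbf y^3=\mathbf 0$. Every pair satisfies (4), but this inequality fails at $s=\pi$.

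Call a learner *monotone* if it responds by (2) and follows (1) with $\nabla A$ replaced by any $F(t,\mathbf w)$ such that

$$\big(F(t,\mathbf w)-F(t,\mathbf w')\big)\cdot(\mathbf w-\mathbf w')\ge0.$$

We allow $F$ to be set-valued, and take trajectories to be absolutely continuous. Max Ent is monotone because $A$ is convex. It remains so if a convex penalty is added, or if the weights are kept nonnegative by projection.

**Proposition 1.** *Every outcome produced by monotone learners, with any initial weights, obeys the exposure law.*

*Proof.* First consider a learner's own curves $\mathbf y^a=B^T\mathbf w^a$. Monotonicity gives

$$\frac{d}{dt}\|\Delta\mathbf w\|^2\le2\eta\,\Delta\mathbf w\cdot B\Delta\mathbf u=2\eta P_{ab}.$$

Integrate over each interval, multiply by $\mu^n_{ab}$, and sum by parts, using $\Delta\mathbf w(0)=\mathbf 0$ and setting $Q_{r+1}=0$. The left side of (3) is then at least

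$$\frac1{2\eta}\sum_{n=1}^r\sum_{i=1}^m(Q_n-Q_{n+1})\big(w^1_i(t_n),\dots,w^N_i(t_n)\big)\ge0.$$

The entries of $\Delta\mathbf u$ sum to zero, so $P_{ab}$ depends only on the differences $y_p-y_q$. Hence (3) passes to uniform limits of those differences. □

## 4 The law supplies a contracting motion in weight space

In Sections 4–6, fix an outcome that obeys the law. We first recover distances between the groups that could account for it. The argument is convex duality for Gram matrices, as in Taylor et al. (2017).

**Proposition 2.** *For any times $0=t_0<\dots<t_r=T$, there are points $\mathbf z^a_n\in\mathbb R^{N-1}$ with $\mathbf z^a_0=\mathbf 0$ such that, for every pair of groups and every $n\ge1$,*

$$\|\Delta\mathbf z_n\|^2-\|\Delta\mathbf z_{n-1}\|^2\le2\int_{t_{n-1}}^{t_n}P_{ab}\,dt.\tag{5}$$

*Proof.* Let $\mathcal D$ be the set of arrays $(D^n_{ab})$ for which (5) is solvable with $D^n_{ab}$ on the right. It is a convex cone: solutions can be scaled and concatenated, and any $N$ points can be placed isometrically in $\mathbb R^{N-1}$. It is also closed. Indeed, after translating so that $\mathbf z^1_n=\mathbf 0$, bounded arrays have bounded solutions, and we can pass to a convergent subsequence.

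Suppose the array in (5) is outside $\mathcal D$. Then some linear functional $\mu$ is negative on it and nonnegative on $\mathcal D$. Since $\mathcal D$ contains all nonnegative arrays, $\mu^n_{ab}\ge0$.

Now put the points at positions $\xi_a$ on a line for one index $n$, and at the origin for all other indices. The resulting array of left sides belongs to $\mathcal D$, so $Q_n(\boldsymbol\xi)\ge Q_{n+1}(\boldsymbol\xi)$. Thus $\mu$ gives a violation of (3), a contradiction. □

Next we add coordinates that carry the learning curves, and join the points by paths.

**Proposition 3.** *For every $\varepsilon>0$ there is an $R>0$ with the following property. Define $B\mathbf u=(R\mathbf u,\mathbf 0)\in\mathbb R^{2(k+N-1)}$. For every $\sigma\in(0,1)$, there are Lipschitz paths $\mathbf W^a$ starting at $\mathbf 0$, and piecewise constant functions $\mathbf f^a$, such that*

$$(\Delta\mathbf f-\Delta\dot{\mathbf W})\cdot\Delta\mathbf W\ge0\quad\text{almost everywhere, for every pair},\tag{6}$$

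$$\int_0^T\|\mathbf f^a-B\mathbf u^a\|\,dt\le2\sigma RT,\qquad\|B^T\mathbf W^a(t)-\mathbf y^a(t)\|\le2\varepsilon.\tag{7}$$

*Proof.* For each pair, let

$$\rho_{ab}(t)=\int_0^te^{s-t}\|\Delta\mathbf u(s)\|^2\,ds,\qquad\text{so that}\qquad\dot\rho_{ab}=\|\Delta\mathbf u\|^2-\rho_{ab}.$$

There is a $\gamma>0$ such that $\|\Delta\mathbf u\|^2+\rho_{ab}\ge\gamma$ from the moment two schedules first differ. The first term ensures this during the first block on which they differ, and the second ensures it afterwards.

For small $h$, choose a grid that contains all block boundaries and has steps $h_n=t_n-t_{n-1}\in[h/2,h]$. Write $\mathbf u^a_n$ for the schedule on Step $n$, and set $R^2=\varepsilon/h$.

Take the points of Proposition 2. For fixed $t$, the numbers $\rho_{ab}(t)$ are squared distances in a Hilbert space. There are therefore points $\tilde{\mathbf z}^a_n\in\mathbb R^{N-1}$, with $\tilde{\mathbf z}^a_0=\mathbf 0$, such that

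$$\|\Delta\tilde{\mathbf z}_n\|^2=\|\Delta\mathbf z_n\|^2+\tfrac\varepsilon4\rho_{ab}(t_n).$$

In $\mathbb R^{k+N-1}$, define

$$\mathbf V^a_n=\big(\mathbf y^a(t_n)/R,\ \tilde{\mathbf z}^a_n\big),\qquad\mathbf U^a_n=\mathbf V^a_{n-1}+h_n(R\mathbf u^a_n,\mathbf 0).$$

We claim that, for small enough $h$,

$$\|\Delta\mathbf V_n\|\le\|\Delta\mathbf U_n\|\qquad\text{for every pair and every }n.\tag{8}$$

If the two schedules agree on $[0,t_n)$, then $\Delta\mathbf y$, $P_{ab}$ and $\rho_{ab}$ vanish up to that time. By (5), $\Delta\mathbf V_n=\mathbf 0$.

Otherwise, let $Y$ bound all $\|\Delta\mathbf y\|$, and let $\omega$ be a common modulus of continuity for the curves and their differences. Expand the squares, and use (5) and $h_nR^2\ge\varepsilon/2$. With integrals taken over Step $n$,

$$\begin{aligned}\|\Delta\mathbf U_n\|^2-\|\Delta\mathbf V_n\|^2\ \ge\ &\frac{\|\Delta\mathbf y(t_{n-1})\|^2-\|\Delta\mathbf y(t_n)\|^2}{R^2}+2h_n\Delta\mathbf u_n\cdot\Delta\mathbf y(t_{n-1})-2\int P_{ab}\\&+\frac\varepsilon2h_n\|\Delta\mathbf u_n\|^2-\frac\varepsilon4\int\big(\|\Delta\mathbf u\|^2-\rho_{ab}\big)\\ \ge\ &h_n\left(\frac{\varepsilon\gamma}4-\Big(\frac{4Y}\varepsilon+3\Big)\omega(h)\right).\end{aligned}$$

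Fix $h$ so small that this is nonnegative and $\omega(h)\le\varepsilon$. This proves (8) and fixes $R$.

Now double the dimension. During the first fraction $1-\sigma$ of Step $n$, move $\mathbf W^a$ at constant velocity from $(\mathbf V^a_{n-1},\mathbf 0)$ to $(\mathbf U^a_n,\mathbf 0)$. Set $\mathbf f^a=\dot{\mathbf W}^a=B\mathbf u^a_n/(1-\sigma)$, so that (6) holds with equality.

During the rest of the step, set $\mathbf f^a=\mathbf 0$ and use the half-turn of Alexander (1985) and Bezdek and Connelly (2002):

$$\mathbf W^a=\left(\frac{\mathbf U^a_n+\mathbf V^a_n}2+\frac{\mathbf U^a_n-\mathbf V^a_n}2\cos\theta,\ \ \frac{\mathbf U^a_n-\mathbf V^a_n}2\sin\theta\right),$$

where $\theta$ runs at constant speed from $0$ to $\pi$. Then

$$2\|\Delta\mathbf W\|^2=\|\Delta\mathbf U_n\|^2+\|\Delta\mathbf V_n\|^2+\big(\|\Delta\mathbf U_n\|^2-\|\Delta\mathbf V_n\|^2\big)\cos\theta .$$

By (8) this is nonincreasing, which gives (6).

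Each of the two phases contributes at most $\sigma h_nR$ to the integral in (7). Throughout the step, $B^T\mathbf W^a$ is a convex combination of $\mathbf y^a(t_{n-1})$, $\mathbf y^a(t_{n-1})+h_nR^2\mathbf u^a_n$ and $\mathbf y^a(t_n)$. Each of these is within $\varepsilon+\omega(h)\le2\varepsilon$ of $\mathbf y^a(t)$. □

## 5 Moving walls can enforce the motion

Inequality (6) permits rotation, so the required force need not be the gradient of a convex function. We remove this obstacle by adding small, fast circular motions, a device from geometric control (Sussmann and Liu, 1991). The paths can then be driven by the walls of a moving convex set, as in the sweeping process of Moreau (1977).

Let $d=2(k+N-1)+N(N-1)$, and pad $B$ with zeros so that it has $d$ rows.

**Proposition 4.** *Let $\varepsilon$, $R$ and $B$ be as above. There are a division of $[0,T]$ into equal intervals $I_1,\dots,I_J$, and functions $A_j$ on $\mathbb R^d$, each the logarithm of a finite sum of exponentials of affine functions, such that the solutions of*

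$$\dot{\mathbf v}^a=B\mathbf u^a-\nabla A_j(\mathbf v^a)\quad(t\in I_j),\qquad\mathbf v^a(0)=\mathbf 0\tag{9}$$

*satisfy $\|B^T\mathbf v^a(t)-\mathbf y^a(t)\|\le3\varepsilon$ for all $a$ and $t$.*

*Proof.* Choose $\delta>0$ and $\sigma\in(0,1)$ with

$$\delta\sqrt{N+4T}+4\sigma RT\le\varepsilon/R.\tag{10}$$

Take the paths of Proposition 3, and put

$$\mathbf g^a=\mathbf f^a-\dot{\mathbf W}^a,\qquad s_{ab}=\mathbf g^b\cdot(\mathbf W^a-\mathbf W^b).$$

Inequality (6) says that $s_{ab}+s_{ba}\le0$. We will make each term nonpositive separately.

*Circles.* For each pair $a<b$, add two coordinates, in which all the $\mathbf f$'s are zero. In this plane, put Group $a$ at $\delta(\cos\phi,\sin\phi)$, Group $b$ at $\delta(-\sin\phi,\cos\phi)$, and all other groups at the origin.

This adds $\delta^2\dot\phi$ to $s_{ab}$ and subtracts it from $s_{ba}$. It changes no other $s$, because circular velocity is perpendicular to the radius. Choose $\delta^2\dot\phi=(s_{ba}-s_{ab})/2$, using the old values. Both new values equal the old average.

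The enlarged paths are still Lipschitz and still satisfy (7). They also satisfy $\|\mathbf W^a(0)\|^2\le N\delta^2$, and $s_{ab}\le0$ for all $a,b$.

Let $K(t)$ be the convex hull of the points $\mathbf W^a(t)$, and let $G>0$ bound all $\|\mathbf g^a\|$. Then $\mathbf g^b\cdot(\mathbf v-\mathbf W^b)\le0$ for $\mathbf v\in K(t)$. Hence, for almost all $t$ and all $\mathbf v\in\mathbb R^d$,

$$\mathbf g^b\cdot(\mathbf v-\mathbf W^b)\le G\operatorname{dist}(\mathbf v,K(t)).\tag{11}$$

*Walls.* Set $\zeta=\delta^2/(2G\sqrt d)$. Take $J$ so large that no path moves more than $\zeta/2$ during any $I_j$. Let $\tau_j$ be the midpoint of $I_j$, and define the polytope

$$\Pi_j=K(\tau_j)+[-\zeta,\zeta]^d.$$

Write it as $\{\mathbf v:\ell_{ji}(\mathbf v)\le0\text{ for all }i\}$, with finitely many affine $\ell_{ji}$ whose gradients have unit length. For $t\in I_j$, we have $\ell_{ji}\le-\zeta/2$ on $K(t)$, and every point of $\Pi_j$ is within $\delta^2/G$ of $K(t)$. By Hoffman's (1952) bound for linear inequalities, there is an $H>0$ such that

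$$\operatorname{dist}(\mathbf v,\Pi_j)\le H\max_i\ell_{ji}(\mathbf v)\qquad\text{whenever }\mathbf v\notin\Pi_j.\tag{12}$$

Define $A_j=\log\big(1+\sum_ie^{M\ell_{ji}}\big)$. For sufficiently large $M\ge GH$,

$$A_j\le\delta^2\ \text{ on }K(t)\text{ for }t\in I_j,\qquad A_j\ge G\operatorname{dist}(\cdot,\Pi_j)\ \text{ everywhere}.\tag{13}$$

*Tracking.* Let $\mathbf e=\mathbf v^b-\mathbf W^b$. By (11),

$$\mathbf e\cdot\mathbf g^b\le G\operatorname{dist}(\mathbf v^b,\Pi_j)+\delta^2.$$

By convexity and (13),

$$\mathbf e\cdot\nabla A_j(\mathbf v^b)\ge A_j(\mathbf v^b)-A_j(\mathbf W^b)\ge G\operatorname{dist}(\mathbf v^b,\Pi_j)-\delta^2.$$

Since $\dot{\mathbf e}=(B\mathbf u^b-\mathbf f^b)+\mathbf g^b-\nabla A_j(\mathbf v^b)$, these give

$$\frac d{dt}\|\mathbf e\|^2\le2\|\mathbf e\|\,\|B\mathbf u^b-\mathbf f^b\|+4\delta^2.$$

By (7), the maximum $e_*$ of $\|\mathbf e\|$ therefore satisfies $e_*^2\le(N+4T)\delta^2+4\sigma RTe_*$. By (10), $e_*\le\varepsilon/R$. Thus $\|B^T\mathbf e\|\le\varepsilon$, and (7) completes the proof. □

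The tracking argument works for any convex functions with Lipschitz gradients that satisfy (13). This will be used in Section 8.

## 6 One more constraint can move the walls

Equation (9) changes its candidates on a timetable, whereas a real learner has a fixed candidate set. The remedy is a constraint whose weight serves as a clock.

**Proposition 5.** *The outcome is produced by systems with $d+1$ weights, response rule (2), and dynamics*

$$\dot{\mathbf w}=\hat B\mathbf u-\nabla\hat A(\mathbf w),\qquad\mathbf w(0)=\mathbf 0,\qquad\hat A(\mathbf w)=\log\sum_le^{\mathbf c_l\cdot\mathbf w+b_l},\tag{14}$$

*where the sum is finite and $\hat B$ takes the place of $B$.*

*Proof.* Start from Proposition 4. For $\kappa>0$, let

$$\Phi(\tau,\mathbf v)=\log\sum_j\exp\Big(A_j(\mathbf v)+\kappa\big(\tau_j\tau-\tau_j^2/2\big)\Big).$$

The coefficient of $\kappa$ is largest for the midpoint nearest to $\tau$. Hence $\nabla_{\mathbf v}\Phi(t,\mathbf v)\to\nabla A_j(\mathbf v)$ as $\kappa\to\infty$, whenever $t$ is interior to $I_j$.

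The gradient and Hessian of $\Phi$ in $\mathbf v$ are a mean and a covariance of a fixed finite set of vectors, so they are bounded independently of $\kappa$. By dominated convergence and the second case of the continuity principle, the solutions of

$$\dot{\mathbf v}=B\mathbf u^a-\nabla_{\mathbf v}\Phi(t,\mathbf v),\qquad\mathbf v(0)=\mathbf 0\tag{15}$$

converge to those of (9). Fix a sufficiently large $\kappa$.

Add a weight $w_0$. Let $\hat B$ be $B$ with an extra row whose entries all equal $\Gamma$, and set $\hat A(w_0,\mathbf v)=\Phi(w_0/\Gamma,\mathbf v)$. This has the form (14). In terms of $\tau=w_0/\Gamma$, the dynamics are

$$\dot\tau=1-\Gamma^{-2}\partial_\tau\Phi,\qquad\dot{\mathbf v}=B\mathbf u^a-\nabla_{\mathbf v}\Phi(\tau,\mathbf v).$$

Since $0\le\partial_\tau\Phi\le\kappa T$, the $\mathbf v$-components converge to the solutions of (15) as $\Gamma\to\infty$. The extra row cancels in (2), and $\varepsilon$ was arbitrary. □

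## 7 Putting the pieces together

**Theorem.** *For any experiment and outcome, the following are equivalent.*

*(a) The outcome obeys the exposure law.*

*(b) It is produced by Max Ent learners with zero initial weights, single-word pools, and additional unused candidates.*

*(c) It is produced by Max Ent learners with unrestricted initial weights whose pools partition the candidate set. The pool sizes may have any prescribed positive rational proportions.*

*(d) It is produced by monotone learners.*

*Whatever the outcome and the accuracy, $2k+N^2+N-1$ integer-valued constraints suffice in (b), and one more suffices in (c). Binary constraints suffice in both if their number is unrestricted and each word may be replaced by a set of equally harmonic words.*

*Proof.* Both (b) and (c) imply (d), and Proposition 1 shows that (d) implies (a). Assume (a), and take a system (14). It remains to put the stimuli into the candidate set and to eliminate the constants $b_l$.

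For (b), let the word $x_p$ have Column $p$ of $\hat B$ as its score vector. For each $l$, add $\lceil De^{b_l}\rceil$ unused candidates with score vector $\mathbf c_l$, and set $\eta=1$. As $D\to\infty$, $\nabla A\to\nabla\hat A$ uniformly on bounded sets. The continuity principle gives (b).

For (c), let the prescribed proportions be $n_1:\dots:n_k$, in positive integers. For a large integer $D$, fill Pool $p$ with $Dn_p$ words having Column $p$ of $\hat B$ as their scores. For each $l$, replace one word of Pool 1 by a special word with scores $\mathbf c_l$.

Add a constraint that gives special word $l$ the score $(b_l+2\log D)/D$, and gives ordinary words zero. Start its weight at $D$, and all other weights at zero. Uniformly over bounded displacements from this initial state, special word $l$ has unnormalized probability

$$D^2e^{\mathbf c_l\cdot\mathbf w+b_l+o(1)},$$

while the ordinary words together have $O(D)$. The update therefore converges to (14), with zero update on the new weight. The special words change the mean harmony of Pool 1 by only $O(D^{-1}\log D)$. This gives (c).

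To obtain integer scores, first perturb the scores to rationals, using the continuity principle. Multiply them by a common denominator $L$, divide the initial weights by $L$, and divide $\eta$ by $L^2$. This rescaling leaves all harmonies unchanged at all times. Adding a constant to each constraint makes the scores nonnegative without affecting updates or tests.

To obtain binary scores, choose an integer $S$ exceeding every score. Replace each candidate $x$ by candidates $(x,r)$, and each constraint $i$ by constraints $(i,s)$, with $r,s\in\{0,\dots,S-1\}$. Let $(i,s)$ give $(x,r)$ a 1 exactly when

$$(s-r)\bmod S<c_i(x).$$

If all copies of Constraint $i$ have weight $w_i$, then every $(x,r)$ has the old harmony of $x$. Each copy then receives $1/S$ of the old update. Multiplying $\eta$ by $S$ reproduces the old curves exactly. □

Three consequences are worth noting.

First, take one group and two words. Every continuous log-odds curve that starts at chance is produced from zero weights with five constraints. That includes a long plateau followed by a sharp rise, any number of U-shapes, and a steady decline on the only word being trained.

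Second, the weights in (b) can be made to change almost perfectly evenly. In Proposition 5 the velocity is $\Gamma$ along the clock axis, plus a term bounded independently of $\Gamma$. Rotate weight space so that this axis points along $(1,\dots,1)$, which preserves harmonies. Every weight then rises at a speed that is constant up to an arbitrarily small relative error. The later approximations preserve this property.

Third, (b) and (c) cannot be imposed together. Suppose the initial weights are zero, two pools partition $X$ in proportions $\pi_1$ and $\pi_2$, and training uses Pool 1 only. Let $\mathbf y=B^T\mathbf w$. The log-likelihood $y_1-A(\mathbf w)$ never decreases, so Jensen's inequality gives

$$y_1\ge A(\mathbf w)-A(\mathbf 0)\ge\pi_1y_1+\pi_2y_2.$$

Performance thus cannot fall below chance. This is also a setting in which Moreton's Proposition 2 applies. The Theorem shows that dropping *either* zero initial weights *or* exhaustive pools removes every restriction on outcomes except the exposure law.

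## 8 With two words, Noisy Harmonic Grammar allows the same outcomes

In Noisy HG, the output maximizes $\mathbf c(x)\cdot(\mathbf w+\nu\mathbf Z)$, where $\mathbf Z$ is standard normal and $\nu>0$. Weights are not clipped. The expected update of the Gradual Learning Algorithm (Boersma and Pater, 2016) is (1), with the smooth convex function

$$A(\mathbf w)=E\max_{x\in X}\mathbf c(x)\cdot(\mathbf w+\nu\mathbf Z).$$

Pools are single words in this section. A test restricts evaluation to two words, with ties broken evenly. We take $\lambda_{pq}$ to be the probit of the choice probability:

$$\lambda_{pq}=\frac{(\mathbf c(x_p)-\mathbf c(x_q))\cdot\mathbf w}{\nu\,\|\mathbf c(x_p)-\mathbf c(x_q)\|},\tag{16}$$

or zero if the two score vectors coincide.

**Proposition 6.** *Every outcome obeying the exposure law is produced, on the probit scale, by Noisy HG learners with zero initial weights and unused candidates. If $k=2$, Noisy HG produces no other outcomes, whatever its initial weights.*

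*Proof.* If $k=2$, then (16) is a fixed nonnegative multiple of (2). The proof of Proposition 1 therefore applies.

For the first claim, take $R$ from Proposition 3, and set $\nu=1/(\sqrt2R)$. For the stimulus scores used above, (16) then equals (2). We rebuild the walls, the clock and the constants.

*Walls.* Write $s_+=\max(s,0)$, and set

$$F_j(\mathbf v)=M\sum_i(\ell_{ji}(\mathbf v)-L)_+,\qquad A_j(\mathbf v)=E\,F_j(\mathbf v+\nu\mathbf Z).$$

Then $A_j=M\sum_i\psi(\ell_{ji}-L)$, where $\psi(s)=E(s+\nu Z_1)_+$. Choose $M=GH/\psi'(-L)$.

Convexity gives $\psi(s-L)\ge s\psi'(-L)$, so (12) yields the second part of (13). On $K(t)$, each term of $A_j$ is at most

$$GH\,\frac{\psi(-L)}{\psi'(-L)}=GH\;E[\nu Z_1-L\mid\nu Z_1>L].$$

This tends to zero as $L\to\infty$. Hence (13) holds for large $L$, and so does the tracking bound of Proposition 4.

*Clock.* Set

$$F(\tau,\mathbf v)=\max_j\big[F_j(\mathbf v)+\kappa(\tau_j\tau-\tau_j^2/2)\big],\qquad\Phi(\tau,\mathbf v)=E\,F(\tau,\mathbf v+\nu\mathbf Z).$$

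The slopes of $F$ in $\mathbf v$ are bounded independently of $\kappa$. After Gaussian smoothing, $\nabla_{\mathbf v}\Phi$ is therefore bounded and Lipschitz in $\mathbf v$, uniformly in $\kappa$. For $t$ interior to $I_j$, it converges to $\nabla A_j$ by dominated convergence. Thus (15) again approximates (9).

Fix $\kappa$, define $\hat B$ as before, and put $\hat A(w_0,\mathbf v)=E\,\Phi((w_0+\nu Z_0)/\Gamma,\mathbf v)$. The function

$$\nabla_{\mathbf v}\Phi(\tau,\mathbf v)=\nu^{-1}E[\mathbf Z\,F(\tau,\mathbf v+\nu\mathbf Z)]$$

is Lipschitz in $\tau$. The effect of noise on the clock therefore vanishes as $\Gamma\to\infty$, and the argument of Proposition 5 applies. We obtain (14), except that now

$$\hat A(\mathbf w)=E\max_l\big[\mathbf c_l\cdot(\mathbf w+\nu\mathbf Z)+b_l\big]$$

for a finite family of $\mathbf c_l$ and $b_l$.

*Constants.* Take $D$ with every $b_l+D>0$, and add $n$ auxiliary constraints. The stimuli have the columns of $\hat B$ as their old scores, and score zero on the auxiliary constraints. For each $l$, include $2^n$ unused candidates with old scores $\mathbf c_l$ and auxiliary scores

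$$\pm\frac{b_l+D}{n\,E|\nu Z_1|}$$

in all sign patterns. By symmetry, the auxiliary weights stay at zero. The best sign pattern contributes $b_l+D$ times an average that tends to 1 in $L^1$ as $n\to\infty$.

Consequently, as a function of the old weights, $A-D$ converges pointwise to $\hat A$ when first $n$ and then $D$ tend to infinity. When differentiable convex functions converge pointwise to a differentiable convex function, their gradients converge uniformly on bounded sets (Rockafellar, 1970, Theorem 25.7). The continuity principle finishes the proof. □

## 9 Stochastic Optimality Theory allows every outcome

In Stochastic OT, independent standard normal noise is added to each constraint's ranking value. The output is the lexicographically best candidate under the resulting order, with higher scores counting as better. If $x$ is the training word and $g$ the learner's own output from $X$, the batch update for a constraint $c$ is

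$$\dot w_c=\eta\,E\big[\chi(c(x)-c(g))\big].\tag{17}$$

Taking $\chi=\operatorname{sign}$ gives the Gradual Learning Algorithm of Boersma and Hayes (2001). Taking $\chi(s)=s$ gives the update rule of the two weighting learners. A test again restricts evaluation to two words, and $\lambda_{pq}$ is the log-odds of the choice.

**Proposition 7.** *For either choice of $\chi$, every outcome of every experiment is produced by Stochastic OT learners with equal initial ranking values, single-word pools, and unused candidates.*

*Proof.* We first generate the outcome with a system of the form

$$\dot z_i=\boldsymbol\theta_i\cdot\mathbf u(t)+\sum_j\beta_{ij}e^{z_j},\qquad\mathbf z(0)=\mathbf 0,\tag{18}$$

and then build a learner that approximates this system.

*The system.* Take a fine grid containing all block boundaries. Interpolate each $\mathbf y^a$ between consecutive grid values using the cubic $3s^2-2s^3$. The interpolants approximate the outcome uniformly. Their derivatives $\mathbf D(a,t)$ are continuous, and $\mathbf D(a,t)=\mathbf D(b,t)$ whenever the two schedules agree on $[0,t)$.

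Let $\bar{\mathbf u}^a(t)=\int_0^t\mathbf u^a(s)\,ds$. Let $\mathcal P$ be the span of the functions $\boldsymbol\xi\mapsto e^{\boldsymbol\theta\cdot\boldsymbol\xi}$ with $\boldsymbol\theta\in\{0,1,2,\dots\}^k$. By the Stone–Weierstrass theorem, $\mathcal P$ is dense in the continuous functions on $[0,T]^k$. Let $\mathcal A$ be the span of the functions

$$(a,t)\mapsto\exp\int_0^t\varphi(\bar{\mathbf u}^a(s))\,ds,\qquad\varphi\in\mathcal P.$$

This is an algebra of continuous functions on $\{1,\dots,N\}\times[0,T]$, and it contains the constants.

Suppose $\mathcal A$ does not separate $(a,t)$ from $(b,t')$. Then the two integrals agree for every $\varphi\in\mathcal P$, and hence for every continuous $\varphi$. Taking $\varphi=1$ gives $t=t'$. The entries of $\bar{\mathbf u}^a(s)$ sum to $s$, so taking $\varphi(\boldsymbol\xi)=\xi_p\,f(\xi_1+\dots+\xi_k)$ for arbitrary continuous $f$ gives $\bar{\mathbf u}^a=\bar{\mathbf u}^b$ on $[0,t]$. Thus the schedules agree on $[0,t)$.

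It follows that $\mathbf D$ is constant on each class of points that $\mathcal A$ fails to separate. By Stone–Weierstrass on the quotient space, each component of $\mathbf D$ is a uniform limit of members of $\mathcal A$.

Choose close approximations. They use finitely many $\boldsymbol\theta$ and $\varphi$, and are computed by three kinds of variable:

- A *counter* for each $\boldsymbol\theta$ has derivative $\boldsymbol\theta\cdot\mathbf u$.
- A *memory* for each $\varphi$ has derivative $\varphi(\bar{\mathbf u})$, a linear combination of exponentials of counters.
- An *output* $z_p$ for each word has as its derivative the approximation to $D_p$, a linear combination of exponentials of memories.

Add an idle variable $z_0=0$. The result has the form (18), and its outputs approximate the outcome uniformly. Counters have $\beta_{ij}=0$ for all $j$, and all other variables have $\boldsymbol\theta_i=\mathbf 0$.

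*The learner.* Each variable becomes a type of constraint. For a large integer $M$, give the idle type multiplicity $m_0=M^2$, each output type multiplicity $M$, and every other type multiplicity 1. Choose $\Lambda$ greater than all entries of the $\boldsymbol\theta_i$ and all the numbers $|\beta_{ij}|m_0/m_j$. Set

$$\alpha_{ij}=\frac{\beta_{ij}m_0}{\Lambda m_j}\in(-1,1).$$

For $n\ge2$, include $nm_i$ constraints of Type $i$. Label them with residues modulo $n$, using each residue $m_i$ times. The candidates are $x_1,\dots,x_k$ and one unused candidate $g_c$ for each constraint $c$.

Let $c$ have Type $i$, and set $c(g_c)=2$. For any other constraint $c'$, of Type $j$, let $l\in\{0,\dots,n-1\}$ be the difference of their labels, and put $\xi=(2l+1)/n-1$. The remaining scores are as follows.

| Type of $c$ | $c(x_p)$ | $c(g_{c'})$ |
|---|---|---|
| counter | $\theta_{ip}/\Lambda$ | $\xi$ |
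| any other | $1/n$ if $i$ is the output for $x_p$, otherwise $0$ | $-1$ if $\xi<\alpha_{ij}$, otherwise $1$ |

Every constraint $c$ has the unique favorite $g_c$, so the top-ranked constraint determines the learner's output.

Suppose ranking values are equal within each type. Given that the top constraint has Type $j$, it is uniform within that type. The conditional mean of $\chi(c(x_p)-c(g))$ is then

$$\theta_{ip}/\Lambda+O(1/n)\ \text{ for a counter},\qquad\alpha_{ij}+O(1/n)\ \text{ otherwise}.$$

This holds for both choices of $\chi$, since $\xi$ is evenly spread over $(-1,1)$ and the exceptional case $g=g_c$ has conditional probability at most $1/n$. The mean is exactly the same for all $c$ of Type $i$. By uniqueness of solutions, ranking values that start at zero stay equal within types.

*The limits.* Let $b_n=\sqrt{2\log n}$ and $\eta=\Lambda/b_n$. Write the common ranking value of Type $i$ as $z_i/b_n$.

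For suitable $a_n$, the maximum $Y_n$ of $n$ independent standard normals satisfies

$$\Pr\big(b_n(Y_n-a_n)\le s\big)\to\exp(-e^{-s})$$

(Leadbetter et al., 1983, Theorem 1.5.3). The rescaled maxima of the types therefore converge to independent Gumbel variables with locations $z_j+\log m_j$. Within any set $\mathcal J$ of types, the probability that the top constraint has Type $j$ converges to

$$\frac{m_je^{z_j}}{\sum_{l\in\mathcal J}m_le^{z_l}}.\tag{19}$$

This holds along any convergent sequence of $\mathbf z$'s, so it holds uniformly on bounded sets.

By the continuity principle, as $n\to\infty$ the learner converges to the solution of

$$\dot z_i=\boldsymbol\theta_i\cdot\mathbf u+\frac{\sum_j\beta_{ij}e^{z_j}}{\sum_l(m_l/m_0)e^{z_l}}.$$

Here $z_0$ stays at zero. As $M\to\infty$, the denominator tends to 1 uniformly for bounded values of the other variables. The solutions therefore converge to those of (18).

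Finally, a test between $x_p$ and $x_q$ is decided by the highest constraint that distinguishes them. Only their two output types and some counter types do so. By (19), the log-odds in the limit $n\to\infty$ are

$$\log\frac{Me^{z_p}+O(1)}{Me^{z_q}+O(1)},$$

which approaches $z_p-z_q$ uniformly as $M\to\infty$. Choosing first $M$ and then $n$ sufficiently large completes the proof. □

Since the result holds for $\chi(s)=s$, the contrast with Max Ent and Noisy HG is due to evaluation by ranking. It does not depend on a difference in update rule.

## 10 Discussion

When the constraints and unused candidates are unknown, the shape of one learning curve cannot distinguish these three learners. Two curves can. Train two groups on the same two words, at frequencies 70:30 and 30:70. Suppose the first group prefers the first word *less* than the second group does, throughout some initial period. That outcome violates (4) on both the log-odds and the probit scale. It excludes the Max Ent and Noisy HG learners for every constraint set and every shared initial weighting, but Stochastic OT produces it. Conversely, by the Theorem and Proposition 6, every two-word outcome that excludes either weighting learner violates the exposure law on that learner's scale.

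The law is linear in the curves, so it survives averaging. Participants may differ in constraints, native-language weights and learning rates. Their population-mean log-odds still obey it, as long as they are Max Ent learners and the groups sample the same population.

Several questions remain.

▷ What is the complete list of predictions when the initial weights are zero *and* the pools exhaust the candidates? Section 7 shows that it is strictly longer.

▷ The constructions use artificial constraints and may need very large candidate sets. Which further laws follow from a substantive theory of constraints, such as the conjunctive schema of Moreton et al. (2017)? In the open-candidate setting, any restriction on the shape of a single curve must come from added assumptions of this kind.

▷ Can a small, phonologically natural OT system violate the law by enough to measure? Do human learners ever violate it?

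▷ What replaces the law for trial-by-trial learning with large steps, or for learning with hidden structure? Neither is covered here.
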